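# Two-Tier Mapper graphs: what can be measured stably with one or several filter functions

Claude

*Autonomous unpublished manuscript*

The Two-Tier Mapper (TTMap) is known to be stable through a descriptor, a persistence diagram from which its output graphs can be recovered. We ask how much of this stability belongs to the graphs themselves. For piecewise linear filters on compact connected polyhedra, we study the largest stable distance computable from the graphs of all two-tier covers, without cluster sizes or colors. For one filter, it is the bottleneck distance on the trunk and the holes of the Reeb graph; branches contribute nothing. For several filters whose joint image is a box, covers by boxes give exactly the maximum of the single-filter distances. If the domain has no first homology, only the image of the filter can be measured stably, even with covers by arbitrary sets. For two filters, or for any number when the image has no first homology, arbitrary covers stably detect exactly the image and the loop numbers of Mappers of two-set covers. The proofs attach thin ladders to two spaces until their component counts agree on all the sets under consideration at once.

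## 1 Introduction

Mapper [1] summarizes a space $X$ by clustering the preimages of a cover under a filter function $f$. Its output changes abruptly when a critical value leaves a cover element, so stability is usually proved for an associated signature [2].

The Two-Tier Mapper of Jeitziner, Carrière, Rougemont, Oudot, Hess and Brisken [3] uses a cover made of the whole line and of disjoint intervals. Lacking a natural distance between the resulting graphs, these authors introduce a descriptor that lists the trunks, branches and holes of the Reeb graph. They prove that it determines the graphs and that it moves by at most $\|f-g\|_\infty$ when $f$ is replaced by $g$ [3, Theorems 4.2 and 4.4]. They also propose filtering by further variables. The descriptor, however, is computed from $(X,f)$ and not from the graphs. One would like a stable distance of the same strength on the graphs themselves, and a version for several filters.

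Largest stable distances are known for extended persistence diagrams [4] and for Reeb graphs [5]. Both objects record how the components over different intervals are related, whereas TTMap only counts the components in each global cluster. For additive counting invariants, the known results are negative. Oudot and Scoccola show that stable balanced pseudometrics on signed Betti barcodes are trivial [6, Proposition 4]. Berkouk shows that a pseudometric on constructible functions controlled by the convolution distance vanishes on compactly supported functions with equal Euler integrals [7, Theorem 3.11]. These results do not settle the question for TTMap, since the number of components is not additive and some of the information it carries is stable.

Here, we compute the optimal distance i) for one filter, ii) for covers by boxes when the joint image is a box, and iii) for arbitrary covers when the domain has no first homology. We also describe its zeros for arbitrary covers, when there are two filters or the image has no first homology.

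Several tools are borrowed. Cutting a branch into short pieces is the idea behind [7]. Our chains of perturbations follow [5], and our models with handles follow [4]. Lemma (D) uses the classical decomposition of a quasi-measure over solid sets [8] and the connectedness of contours [9]. The main new ingredient is the ladder construction of Section 4.2, which realizes such decompositions by small perturbations of spaces.

## 2 Results

### 2.1 Description of the problem

#### 2.1.1 Overview

A *pair* $(X,f)$ consists of a nonempty compact connected polyhedron $X$ and a piecewise linear (PL) map $f=(f_1,\dots,f_d):X\to\mathbb R^d$. We use the maximum norm and homology over $\mathbb Z_2$. For $U\subseteq\mathbb R^d$, let $N_f(U)$ be the number, possibly an infinite cardinal, of connected components of $f^{-1}(U)$.

We consider two families $\mathcal W$ of *windows*: the family $\mathcal B$ of boxes, that is, products of intervals, and the family $\mathcal A$ of all subsets of $\mathbb R^d$. A two-tier cover consists of $\mathbb R^d$ and finitely many disjoint windows. Its Mapper is a star, with one global node and $N_f(U)$ local nodes labelled by each window $U$.

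Two pairs therefore have the same graphs for all such covers exactly when $N_f=N_g$ on $\mathcal W$. We then call them *equivalent*. For $d=1$ the two families give the same notion, because the components of a subset of $\mathbb R$ are intervals.

#### 2.1.2 Distances between outputs

A pseudometric $\rho$ on pairs is *observable* if it vanishes on equivalent pairs. It may thus use the graphs of all covers simultaneously. It is *stable* if

$$\rho\big((X,f),(X,g)\big)\le\|f-g\|_\infty$$

for all $X,f,g$. It is *uniformly stable* if the same holds with $\omega(\|f-g\|_\infty)$ on the right, for one nondecreasing function $\omega$ tending to $0$ at $0$.

The supremum $D_{\mathcal W}$ of all stable observable pseudometrics is stable and observable, and $D_{\mathcal B}\le D_{\mathcal A}$. Two pairs are *$\mathcal W$-inseparable* if every uniformly stable observable pseudometric vanishes on them.

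For scalar filters, put

$$d_{\rm TH}(f,g)=\max\Big\{|\min f-\min g|,\ |\max f-\max g|,\ d_b\big(\mathrm{Ext}_1^-(\tilde f),\mathrm{Ext}_1^-(\tilde g)\big)\Big\}.$$

Here $d_b$ is the bottleneck distance and $\mathrm{Ext}_1^-(\tilde f)$ is the diagram of holes of the Reeb graph. This is the descriptor distance of [3] with the branches deleted and the two trunks required to match.

For closed polyhedra $A,B\subseteq\mathbb R^d$ covering $f(X)$, define the *loop number*

$$h_f(A,B)=N_f(A\cap B)-N_f(A)-N_f(B)+1 .$$

It is the cycle rank of the Mapper of $\{A,B\}$, drawn with one edge for each component over $A\cap B$.

### 2.2 Theoretical aspects

The following results are stated precisely and proved in the *Online Methods*, as Theorems 4.3 to 4.6.

- *Sensitivity to a branch.* On scalar pairs with at most $n$ upward branches, the best stable observable distance between a trunk with one branch of length $L$ and the bare trunk is exactly $L/(2n)$. The descriptor distance is $L/2$.
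- *Covers by boxes.* If the images are boxes, then $D_{\mathcal B}(f,g)=\max_i d_{\rm TH}(f_i,g_i)$. For one filter this hypothesis is automatic, and the optimal distance is $d_{\rm TH}$.
- *Domains without holes.* If $H_1(X)=H_1(Y)=0$, then $D_{\mathcal A}=D_{\mathcal B}$ is the length metric induced by the Hausdorff distance on connected images.
- *Arbitrary covers.* If $d\le2$ or $H_1(f(X))=0$, two pairs are $\mathcal A$-inseparable exactly when they have the same image and the same loop numbers.

For example, take a square with the identity filter and a sheet folded a thousand times onto that square. Every small disc inside the square has one cluster above it in the first case and a thousand in the second. Nevertheless, no uniformly stable distance computed from two-tier graphs separates the two pairs, whatever windows it uses.

## 3 Discussion

For one filter, the stability theorem of [3] transfers from the descriptor to the graphs for trunks and holes, and for nothing else. The loss comes from having only two tiers. With a third tier, nested half-lines reveal the ranks of the maps between components of sublevel sets, and of superlevel sets. These ranks determine the branches, so the whole descriptor becomes observable.

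Our results concern the graph, as do the theorems of [3]. Cluster sizes, colors and lists of members carry further information. The constructions also use spaces of unbounded complexity; Theorem 4.3 shows what a bound on the complexity changes for a single branch.

Connectedness of $X$ is harmless for the negative results, which apply to one global cluster while the others are held fixed. We do not classify the inseparable pairs when $d\ge3$ and both the domain and the image have nonzero first homology.

## 4 Online Methods

### 4.1 Mathematical background

**Holes and branches.** For a scalar PL filter, the holes of the Reeb graph are the points of $\mathrm{Ext}_1(f)$ strictly below the diagonal. The upward branches are the finite bars of the superlevel set filtration in degree zero. Each of these two diagrams moves by at most $\|f-g\|_\infty$ in the bottleneck distance ([10], [2, Section 2]). We denote a hole by its span $(s,t)$, with $s<t$.

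For any $d$, the Mayer–Vietoris sequence gives

$$h_f(A,B)=\dim\operatorname{coker}\big(H_1(f^{-1}A)\oplus H_1(f^{-1}B)\to H_1(X)\big).\tag{1}$$

For $d=1$, the decomposition of the extended persistence module gives a basis of $H_1(X)$ indexed by $\mathrm{Ext}_1(f)$. The image of $H_1(\{f\le b\})$ is spanned by the basis elements with birth value at most $b$. The image of $H_1(\{f\ge a\})$ is spanned by those with death value at least $a$. Hence, for $a\le b$,

$$h_f\big((-\infty,b],[a,\infty)\big)=\#\{\text{holes }(s,t): s<a,\ b<t\}.\tag{2}$$

These numbers determine the holes, and the counts $N_f$ determine the image. Thus $\max_i d_{\rm TH}(f_i,g_i)$ is stable and $\mathcal B$-observable, which gives

$$\max_i d_{\rm TH}(f_i,g_i)\le D_{\mathcal B}(f,g).\tag{3}$$

**Moves.** A *$\delta$-move* between two pairs consists of pairs $(Z,f')$ and $(Z,g')$, respectively equivalent to them, with $\|f'-g'\|_\infty\le\delta$. A move for $\mathcal A$ is also a move for $\mathcal B$.

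The infimum of the total sizes of chains of moves is stable and observable, and it dominates every stable observable pseudometric. It therefore equals $D_{\mathcal W}$. Moreover, two pairs are inseparable if, for every $\varepsilon>0$, they are joined by a bounded number of moves of size $O(\varepsilon)$. Throughout, such bounds are absolute.

**Lemma (A).** *Let $J$ be an arc with a PL filter $u$. Attach its initial point $p$ to a point of $X$ where $f=u(p)$. Then $N_f(U)$ increases by the number of components of $u^{-1}(U)$ that do not contain $p$.*

*Proof.* The two parts of the new preimage are closed in it and meet at most in $p$. Only the two components containing $p$ are merged. ∎

The increase does not depend on the point of attachment. So we may cut a pendant tree into its edges, oriented away from the root, and hang each edge at any point with the right filter value. This *rehanging* gives an $\mathcal A$-equivalent pair.

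**Lemma (B).** *Let $X=\bigcup_jX_j$ and $Y=\bigcup_jY_j$ be finite unions of nonempty compact connected subpolyhedra, with $X_j\cap X_k\neq\emptyset$ if and only if $Y_j\cap Y_k\ne\emptyset$. Suppose that $\|f(x)-g(y)\|\le\delta$ whenever $x\in X_j$ and $y\in Y_j$. Then $(X,f)$ and $(Y,g)$ are joined by a $\delta$-move for $\mathcal A$.*

*Proof.* Put $Z=\bigcup_jX_j\times Y_j$. The fiber of $Z\to X$ over $x$ is a union of pairwise intersecting connected sets $Y_j$, so it is connected.

A continuous surjection of compact Hausdorff spaces restricts to a closed map over every subset of the target. If its fibers are connected, this restriction induces a bijection on components. Hence $Z$ is connected and, with the filter pulled back from $X$, it is equivalent to $(X,f)$. The same holds for $Y$. The two pulled-back filters differ by at most $\delta$. ∎

We use Lemma (B) in two ways.

- **(B1)** A complex is compared with its 1-skeleton. The pieces are the closed cells and their 1-skeleta.
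- **(B2)** A graph is compared with a PL quotient graph in which every vertex and every closed edge has connected preimage. The pieces are these vertices and edges, and their preimages.

### 4.2 Ladders

Let $K$ be a finite connected simplicial complex, or a rectangular grid subdividing a box. Cells are closed, and subcomplexes are identified with their underlying sets. Let $\varphi:K\to\mathbb R^d$ be a PL map sending each cell to a set of diameter at most $\varepsilon$.

A *graph over $K$* is a finite connected multigraph $G$ with a map $\pi:G\to K^{(1)}$ that sends vertices to vertices, and each edge linearly onto an edge or a vertex. Its filter is $\varphi\circ\pi$. It is *full* if $\pi$ is onto $K^{(1)}$. For a subcomplex $S$, let $n_G(S)$ be the number of components of $\pi^{-1}(S)$.

For $U\subseteq\mathbb R^d$, let $S_U$ be the subcomplex of the cells whose 1-skeleton is mapped into $U$. Let $m_e(G)$ be the number of edges of $G$ mapped onto the edge $e$. Let $\iota_e(U)$ be the number of components of $e\cap\varphi^{-1}(U)$ containing no endpoint of $e$.

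A component of $(\varphi\pi)^{-1}(U)$ either lies in the interior of an edge or contains a vertex. Two vertices lie in the same component exactly when a path of whole edges over $U$ joins them. Therefore

$$N_{\varphi\pi}(U)=n_G(S_U)+\sum_e m_e(G)\,\iota_e(U).\tag{4}$$

**Definition 4.1.** A *fence* $(P,T)$ consists of a nonempty connected subcomplex $P$ and a set $T$ of cells, such that

- every cell of $T$ meets $P$;
- every vertex of $P$ lies in a cell of $P$ that meets some cell of $T$.

Its *indicator* $\chi(S)$ equals $1$ if $P\subseteq S$ and no cell of $T$ is contained in $S$, and equals $0$ otherwise. A function on subcomplexes is *fenced* if it is an integer combination of such indicators.

Given a fence, choose a walk $v_0,\dots,v_k$ in $P^{(1)}$ that uses every vertex and edge. We take $k\ge1$ and allow steps that stay in place. Take two paths, the *rails*, each mapped along this walk.

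For every $i$, every cell $\sigma$ of $P$ containing $v_i$, and every $\tau\in T$ meeting $\sigma$, join the $i$-th vertices of the two rails by a new path, a *rung*. Map it along a closed walk at $v_i$ whose image is the 1-skeleton of $\sigma\cup\tau$. By Definition 4.1, every level $i$ has a rung and every $\tau\in T$ is used.

Call this graph $L_{00}$. Let $L_{10}$ be obtained by joining the first vertices of the rails by an edge mapped to $v_0$. Let $L_{01}$ be obtained by joining the last vertices by an edge mapped to $v_k$. Let $L_{11}$ contain both edges. These four graphs are the *ladders* of the fence.

**Lemma (C).** *For every $S$ of the form $S_U$,*

$$n_{L_{00}}(S)-n_{L_{10}}(S)-n_{L_{01}}(S)+n_{L_{11}}(S)=\chi(S).$$

*Proof.* Both sides vanish if $v_0\notin S$, so assume $v_0\in S$. The difference $n_{L_{00}}-n_{L_{10}}$ is $1$ if the first vertices of the two rails are disconnected over $S$ in $L_{00}$, and $0$ otherwise. The difference $n_{L_{01}}-n_{L_{11}}$ has the same meaning in $L_{01}$. The left side is therefore the indicator of the event that these two vertices are connected over $S$ in $L_{01}$ but not in $L_{00}$.

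This event requires a path over $S$ from level $0$ to level $k$. Rungs do not change level, so every step of the walk lies in $S$. Since $S=S_U$, this means $P\subseteq S$.

When $P\subseteq S$, both rails lie over $S$, and the event holds exactly when no rung lies entirely over $S$. The rung of $(\sigma,\tau)$ lies over $S$ exactly when $\tau\subseteq S$. ∎

**Proposition 4.2. Realization by small perturbations.** *Let $G$ and $H$ be full graphs over $K$. Suppose that a fenced function $\Theta$ satisfies*

$$n_G(S_U)-n_H(S_U)=\Theta(S_U)\qquad\text{for all }U\in\mathcal W.$$

*Then $G$ and $H$ are joined by four moves for $\mathcal W$, each of size at most $3\varepsilon$.*

*Proof.* Write $\Theta$ as a sum of terms $\pm\chi$. For a term $+\chi$, attach $L_{10}$ and $L_{01}$ to $G$, and attach $L_{00}$ and $L_{11}$ to $H$. For a term $-\chi$, do the opposite. Each ladder $L$ is attached by identifying the first vertex of its first rail with a vertex over $v_0$. This adds $n_L(S)-\mathbf 1[v_0\in S]$ to the count. By Lemma (C), the two new graphs have equal counts on every $S_U$ with $U\in\mathcal W$.

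Next, duplicate edges of $G$ or of $H$ until the numbers $m_e$ agree. This is possible by fullness, and it does not change the counts on subcomplexes. By (4), the resulting graphs $G_2$ and $H_2$ are equivalent.

It remains to join $G_2$ to $G$ by two moves; the argument for $H$ is the same. Identify the duplicated edges. In each ladder, identify the two rails and collapse the rungs and the end edges. The quotient $G_1$ is $G$ with a pendant path in place of each ladder.

Every level has a rung, so (B2) applies. The filter values on a rung at level $i$ are within $2\varepsilon$ of $\varphi(v_i)$, so the move has size at most $3\varepsilon$.

Finally, rehang every edge of the pendant paths at a vertex of $G$, which is possible by fullness. Collapsing these single pendant edges gives a second move, of size at most $2\varepsilon$, by (B2). ∎

The size of these moves does not depend on the number of ladders or on their lengths.

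### 4.3 Decomposition into fences

Call an integer function $\Psi$ on subcomplexes, or on compact subpolyhedra, of $K$ *quasi-additive* if

$$\Psi(A\cup B)=\Psi(A)+\Psi(B)\quad\text{when }A\cap B=\emptyset,\tag{5}$$

$$\Psi(A\cap B)=\Psi(A)+\Psi(B)\quad\text{when }A\cup B=K.\tag{6}$$

These rules force $\Psi(\emptyset)=\Psi(K)=0$.

**Lemma (D).** *Suppose $H_1(K)=0$. For any integer function $\Psi$ on subcomplexes, the function*

$$\Theta(S)=\sum_{C}\sum_{O}\Psi(K\setminus O)$$

*is fenced, where $C$ ranges over the components of $S$ and $O$ over the components of $K\setminus C$. If $\Psi$ is quasi-additive, then $\Theta=\Psi$.*

*Proof.* Fix a set $O$ that occurs in the sum for some subcomplex, with corresponding component $C_0$. The subcomplex $\overline O$ is connected. So is $K\setminus O$, since the closure of every other component of $K\setminus C_0$ meets $C_0$. These two subcomplexes cover $K$. By Mayer–Vietoris, their intersection $F=\overline O\setminus O$ is nonempty and connected.

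Let $T$ be the set of cells that meet $F$ and have their relative interior in $O$. Every vertex of $F$ lies in such a cell, so $(F,T)$ is a fence. We claim that $O$ occurs in the sum for $S$ exactly $\chi(S)$ times, where $\chi$ is the indicator of this fence.

Suppose $O$ occurs, with component $C$. Then $F\subseteq C$, so $C$ is unique. A cell of $T$ contained in $S$ would lie in $C$, which is impossible. Hence $\chi(S)=1$.

Conversely, suppose $\chi(S)=1$, and let $C$ be the component of $S$ containing $F$. The cells of $S$ with interior in $O$ miss $F$, so they lie in $O$. Thus $S\cap O$ is both closed and open in $S$, and it misses $C$. The connected set $O$ is then open and closed in $K\setminus C$, so it is a component. This proves the claim, and $\Theta$ is fenced.

If $\Psi$ is quasi-additive, (5) gives $\Psi(S)=\sum_C\Psi(C)$. The sets $O$ belonging to one $C$ are disjoint, so repeated use of (6) gives $\Psi(C)=\sum_O\Psi(K\setminus O)$. ∎

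**Lemma (E).** *Let $K$ be a finite connected simplicial complex in $\mathbb R^2$, and let $\Psi$ be quasi-additive on its compact subpolyhedra. Then the restriction of $\Psi$ to subcomplexes is fenced.*

*Proof.* We use induction on the number of triangles.

Suppose $K$ is a graph. By (6), removing an open edge $e^\circ$ from $S$ changes $\Psi(S)$ by the constant $\Psi(K\setminus e^\circ)$. Together with (5), this gives $\Psi(S)=\sum_{\sigma\subseteq S}c_\sigma$ for integers $c_\sigma$ indexed by the cells. Their sum is $\Psi(K)=0$. Since $K$ is connected, $\Psi$ is an integer combination of the functions $\mathbf 1[v\in S]-\mathbf 1[e\subseteq S]$ with $v\in e$. These are the indicators of the fences $(v,\{e\})$.

Otherwise, by planarity, some triangle $\tau$ has an edge lying in no other triangle. Remove the interiors of both to obtain $K'$, and let $r:K\to K'$ be a PL retraction with $r(\tau)\subseteq\tau$. The function $A\mapsto\Psi(r^{-1}A)$ is quasi-additive on $K'$. Fences of $K'$ are fences of $K$, so by induction $S\mapsto\Psi(r^{-1}S)$ is fenced. It remains to treat

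$$\Delta(S)=\Psi(S)-\Psi(r^{-1}S).$$

This function is additive over components. It vanishes if $S$ contains $\tau$ or misses $\tau$, since then $r^{-1}S=S$.

Suppose $\tau\not\subseteq S$. Put $B=\overline{K\setminus S}$ and $\partial S=S\cap B$. Since $\tau\subseteq B$, we have $r^{-1}B=B$ and $S\cup B=r^{-1}S\cup B=K$. Two applications of (6) give $\Delta(S)=\Delta(\partial S)$. Consequently, for every $S$,

$$\Delta(S)=\sum_C\Delta(C)\,\mathbf 1\big[\tau\not\subseteq S\text{ and }C\text{ is a component of }\partial S\big],$$

where $C$ ranges over the connected subcomplexes meeting $\tau$.

Fix $C$, and let $\Sigma$ be the set of cells meeting $C$. A cell of $S$ lies in $\partial S$ exactly when it is a face of a cell not contained in $S$. Hence the event in brackets depends only on the set $R$ of cells of $\Sigma$ contained in $S$.

For each $R$ that realizes the event, put $P=\bigcup R$ and $T=\Sigma\setminus R$. The complex $P$ contains $C$ and is connected. Every cell of $R$ contains a vertex of $C$, and every vertex of $C$ lies in a cell of $T$. So $(P,T)$ is a fence, and its indicator is $1$ exactly on the subcomplexes that induce $R$. The event is a disjoint union of these cases, so $\Delta$ is fenced. ∎

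### 4.4 Optimality theorems

**Theorem 4.3. Sensitivity to a branch.** *Let $d=1$, $n\ge1$ and $0<a<a+L<1$. Let $I$ be $[0,1]$ with the identity filter, and let $F$ be $I$ with one pendant edge rising from $a$ to $a+L$. Among stable observable pseudometrics on the pairs with at most $n$ upward branches, the largest value of $\rho(F,I)$ is $L/(2n)$.*

*Proof.* Cut the branch into $n$ equal pieces and rehang them on the trunk. The resulting comb is equivalent to $F$.

Put $\delta=L/(2n)$ and $Z_0=\{(x,y)\in[0,1]^2:|x-y|\le\delta\}$. For a tooth $[s,t]$ with midpoint $c$, hang at $(s,c)$ a new edge mapped linearly to the segment from $(s,c)$ to $(t,c)$. The two coordinates are filters whose Reeb graphs are the comb and $I$, and they differ by at most $\delta$. Hence $\rho(F,I)\le\delta$.

Conversely, the total length of the upward branches is observable, since it equals

$$\lambda(f)=\int_{\min f}^{\max f}\big(N_f([t,\infty))-1\big)\,dt.$$

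Let $f,g$ have the same domain, with $\|f-g\|_\infty=\eta$. Each upward branch of $f$ either has length at most $2\eta$ or is matched to a branch of $g$ that is shorter by at most $2\eta$. So $\lambda(f)-\lambda(g)\le2n\eta$. The pseudometric $|\lambda(f)-\lambda(g)|/(2n)$ is therefore stable, and it attains the bound. ∎

**Theorem 4.4. Covers by boxes.** *Let $(X,f)$ and $(Y,g)$ be pairs whose images are boxes, as is always the case for $d=1$. Then*

$$D_{\mathcal B}(f,g)=\max_{1\le i\le d}d_{\rm TH}(f_i,g_i).$$

*If this number is zero, the pairs are $\mathcal B$-inseparable.*

*Proof.* Call the right side $\delta$. By (3), it suffices to join the pairs by one move of size $\delta+O(\varepsilon)$ and a bounded number of moves of size $O(\varepsilon)$.

*Step 1: passing to a grid.* Let $K$ be a grid on $Q=f(X)$ with cells of diameter at most $\varepsilon$, and let $\varphi$ be the inclusion. Triangulate $X$ so that the image of each simplex has diameter at most $\varepsilon$. Send each vertex $x$ to a grid vertex within $\varepsilon$ of $f(x)$, and send each edge, after subdivision, along a shortest grid path. By (B1), this is a $2\varepsilon$-move.

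Every grid vertex is within $2\varepsilon$ of the image of a vertex. We can therefore make the graph full by hanging short paths, which is a move of size $O(\varepsilon)$ by (B2). Call the result $G$, with coordinate filters $\pi_i$. The holes of $\pi_i$ have grid values as endpoints. By (3), they are within bottleneck distance $O(\varepsilon)$ of the holes of $f_i$.

*Step 2: passing to a model.* Let $p_i(s)$ be the lowest corner of $Q$ with its $i$-th coordinate replaced by $s$. For every $i$ and every hole $(s,t)$ of $\pi_i$, add to $K^{(1)}$ a *handle*. This is a new path mapped along the segment from $p_i(s)$ to $p_i(t)$ and attached only at its ends. Call the result $H$, and put $\Psi=n_G-n_H$.

We claim that $\Psi(S_U)=\Theta(S_U)$ for every box $U$, with $\Theta$ as in Lemma (D). The complex $S=S_U$ is empty or a box of the grid. The claim is immediate if $S=\emptyset$, if $S=K$, or if $K\setminus S$ is connected.

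The set $K\setminus S$ is a union of convex sets of the form $\{x_i<a\}$ or $\{x_i>b\}$. Two such nonempty sets with different indices intersect. So the only remaining case is a slab $S=\{a\le x_i\le b\}$ with both sides nonempty. There we need

$$\Psi(S)=\Psi(\{x_i\le b\})+\Psi(\{x_i\ge a\}).$$

Let $m$ be the number of holes $(s,t)$ of $\pi_i$ with $s<a$ and $b<t$. For $H$, the three counts are $1+m$, $1$ and $1$. For $G$, formula (2) says that the first count minus the other two equals $m-1$. This proves the claim.

Proposition 4.2 now joins $G$ to $H$ by four small moves. By (B1), one more move fills in the grid. We obtain a model $M_f$, which is the solid box $Q$ with the same handles. Construct $M_g$ in the same way, with box $Q'=g(Y)$ and points $p'_i$.

*Step 3: comparing the models.* For some $\delta'=\delta+O(\varepsilon)$ with $\delta'\ge\delta$, the handles of the two models in each direction admit a partial matching of cost at most $\delta'$. Put

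$$Z_0=\{(x,y)\in Q\times Q':\|x-y\|\le\delta'\}.$$

This convex polytope projects onto both boxes. For matched holes $(s,t)$ and $(s',t')$ in direction $i$, attach a handle to $Z_0$ along the segment from $(p_i(s),p'_i(s'))$ to $(p_i(t),p'_i(t'))$.

For an unmatched hole $(s,t)$ of the first model, do the same with $s'=t'$ chosen in $[t-\delta',s+\delta']\cap g_i(Y)$. This set is nonempty, because $t-s\le2\delta'$ and the endpoints of the two ranges differ by at most $\delta'$. Treat the unmatched holes of the second model symmetrically.

The resulting space maps onto each model with connected fibers, and the two induced filters differ by at most $\delta'$. As in Lemma (B), this is a $\delta'$-move. ∎

For nonempty compact connected sets $Q,Q'\subseteq\mathbb R^d$, let $d_H$ be the Hausdorff distance. Let $\ell_H(Q,Q')$ be the infimum of the $d_H$-lengths of paths from $Q$ to $Q'$ through such sets. We write $Q^\eta$ for the closed $\eta$-neighborhood of $Q$.

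**Theorem 4.5. Domains without holes.** *Let $d\ge1$ and $H_1(X)=H_1(Y)=0$. Then*

$$D_{\mathcal A}(f,g)=D_{\mathcal B}(f,g)=\ell_H\big(f(X),g(Y)\big)\le2\,d_H\big(f(X),g(Y)\big).$$

*If $f(X)=g(Y)$, the pairs are $\mathcal A$-inseparable, hence also $\mathcal B$-inseparable.*

*Proof.* *Step 1: reduction to paths.* Let $K$ triangulate $X$ so that $\varphi=f$ is linear on simplices, with images of diameter at most $\varepsilon$. Let $G=K^{(1)}$, and let $H$ be a path graph mapped along a walk using every edge of $K$.

Both $K$ and $H$ are connected and have zero first homology. For subcomplexes with $A\cup B=K$, Mayer–Vietoris therefore gives

$$n(A\cap B)=n(A)+n(B)-1$$

for both $n=n_G$ and $n=n_H$. So $n_G-n_H$ is quasi-additive, and it is fenced by Lemma (D).

By (B1) and Proposition 4.2, five moves of size at most $3\varepsilon$ join $(X,f)$ to a polygonal path $\alpha$. Its edges have length at most $\varepsilon$. Its vertex values lie in $f(X)$ and are $\varepsilon$-dense there. Obtain a path $\beta$ from $(Y,g)$ in the same way.

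*Step 2: comparing the paths.* Put $\delta=d_H(f(X),g(Y))$. Choose pairs $(a_j,b_j)$ of vertices of $\alpha$ and $\beta$, with filter values at distance at most $\delta+\varepsilon$, so that every vertex of both paths occurs. Join $\alpha$ to $\beta$ by a segment from $a_0$ to $b_0$.

Form $T_\alpha$ from this tree by hanging at each $a_j$ a two-edge path that goes to the value of $b_j$ and back. Form $T_\beta$ by hanging instead at each $b_j$ a two-edge path that goes to the value of $a_j$ and back. The added oriented segments are the same in both cases, so $T_\alpha$ and $T_\beta$ are equivalent by Lemma (A).

In $T_\alpha$, rehang every edge of $\beta$ at the middle vertex of one of the added paths. Collapsing everything onto $\alpha$ is then a move of size at most $\delta+3\varepsilon$, by (B2). The same applies to $T_\beta$ and $\beta$. This proves $D_{\mathcal A}\le2\delta$, and inseparability when $\delta=0$.

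*Step 3: the exact value.* The distance $\ell_H$ between images is $\mathcal B$-observable. It is stable by linear interpolation of filters. So $\ell_H\le D_{\mathcal B}\le D_{\mathcal A}$.

For the converse, take a path of connected compact sets from $f(X)$ to $g(Y)$ of length $\ell$, and fix $\eta>0$. Divide it into steps of Hausdorff size at most $\eta$. For a step from $Q$ to $Q'$ of size $s$, let $Z\subseteq\mathbb R^d\times\mathbb R^d$ consist of the points

$$\big(q,\ q+t(q'-q)\big)\quad\text{and}\quad(q+u,\ q'+u),$$

where $q\in Q$, $q'\in Q'$, $\|q-q'\|\le s$, $t\in[0,1]$ and $\|u\|\le\eta$.

The set $Z$ is compact. It is connected, since each of its points is joined within $Z$ to the diagonal of $Q$. Its projections are $Q^\eta$ and $(Q')^\eta$, and it lies in the convex set $\{\|x-y\|\le s\}$.

Approximate $Z$ within Hausdorff distance $\theta$ by a polygonal path in that convex set. Its two projections are filters on an interval that differ by at most $s$. By Step 2, the filters coming from consecutive steps can be joined at cost $O(\theta)$, and the two ends can be joined to $f$ and $g$ at cost $O(\eta+\theta)$. Letting $\theta\to0$ and then $\eta\to0$ gives $D_{\mathcal A}\le\ell$. ∎

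**Theorem 4.6. Arbitrary covers.** *Let $(X,f)$ and $(Y,g)$ be pairs. Suppose that $d\le2$ or that $H_1(f(X))=0$. The following are equivalent:*

1. *the pairs are $\mathcal A$-inseparable;*
2. *$D_{\mathcal A}(f,g)=0$;*
3. *$f(X)=g(Y)$, and $h_f(A,B)=h_g(A,B)$ for all closed polyhedra $A,B$ covering this image.*

*Proof.* The first condition implies the second, since $D_{\mathcal A}$ is stable and observable.

Assume the second. The Hausdorff distance between images is stable and observable, so the images agree. If two filters $f',g'$ on one space differ by at most $\delta$, then $f'^{-1}(A)\subseteq g'^{-1}(A^\delta)$, and likewise for $B$. By (1),

$$h_{g'}(A^\delta,B^\delta)\le h_{f'}(A,B).$$

Loop numbers agree on equivalent pairs. Following chains of moves, we obtain $h_g(A^\delta,B^\delta)\le h_f(A,B)$ for every $\delta>0$.

We may assume $A$ and $B$ nonempty, as the loop numbers vanish otherwise. The functions $\operatorname{dist}(g(\cdot),A)$, $\operatorname{dist}(g(\cdot),B)$ and their maximum are PL on $Y$. For small $\delta$, their $\delta$-sublevel sets deformation retract onto their zero sets. Hence $h_g(A^\delta,B^\delta)=h_g(A,B)$ for small $\delta$, and $h_g\le h_f$. Symmetry gives the third condition.

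Assume the third, and let $Q$ be the common image. The function $\Psi=N_f-N_g$ on compact subpolyhedra of $Q$ satisfies (5). It satisfies (6) because $h_f=h_g$.

Choose a triangulation $K$ of $Q$ of mesh at most $\varepsilon$, and triangulations of $X$ and $Y$ for which $f$ and $g$ are simplicial [11, Chapter 2]. Let $\varphi$ be the inclusion of $K$. The 1-skeleta $G$ of $X$ and $H$ of $Y$ are full graphs over $K$. A complex has as many components as its 1-skeleton, so $n_G-n_H=\Psi$ on subcomplexes.

This function is fenced, by Lemma (D) if $H_1(Q)=0$ and by Lemma (E) if $d=2$. The case $d=1$ is included in the former. By (B1) and Proposition 4.2, six moves of size at most $3\varepsilon$ join the two pairs. Since $\varepsilon$ is arbitrary, they are inseparable. ∎

## References

[1] G. Singh, F. Mémoli and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. *Eurographics Symposium on Point-Based Graphics*, 2007.

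[2] M. Carrière and S. Oudot. Structure and stability of the one-dimensional Mapper. *Found. Comput. Math.* 18, 2018. arXiv:1511.05823.

[3] R. Jeitziner, M. Carrière, J. Rougemont, S. Oudot, K. Hess and C. Brisken. Two-Tier Mapper: a user-independent clustering method for global gene expression analysis based on topology. arXiv:1801.01841.

[4] U. Bauer, M. B. Botnan and B. Fluhr. Universal distances for extended persistence. arXiv:2007.01834.

[5] U. Bauer, C. Landi and F. Mémoli. The Reeb graph edit distance is universal. *Found. Comput. Math.* 21, 2021.

[6] S. Oudot and L. Scoccola. On the stability of multigraded Betti numbers and Hilbert functions. arXiv:2112.11901.

[7] N. Berkouk. Persistence and the sheaf-function correspondence. arXiv:2207.06335.

[8] J. F. Aarnes. Construction of non-subadditive measures and discretization of Borel measures. *Fund. Math.* 147, 1995.

[9] Á. Timár. Boundary-connectivity via graph theory. arXiv:0711.1713.

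[10] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Extending persistence using Poincaré and Lefschetz duality. *Found. Comput. Math.* 9, 2009.

[11] C. P. Rourke and B. J. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.
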